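# The Limits of Closed-Form Kinematics for Generic Constrained Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Mechanics Networks keep geometric constraints exact by moving each object along an explicit formula, its forward kinematics. Where no formula is available, constraints are dropped. We ask when such formulas can exist. We consider rigid objects in three dimensions joined by sticks in generic position. We call a motion *closed-form* if it is piecewise built from time by arithmetic, exponentials and trigonometric functions. Its coefficients are arbitrary, but roots and logarithms of time-dependent quantities are excluded.

If the graph of sticks is 4-edge-connected, or is one edge short of that, every closed-form motion is a rigid motion of the whole system. Hence no stack of closed-form layers can deform such a system, although it may have arbitrarily many degrees of freedom. If the graph is connected and is a union of two forests, every continuously reachable shape is reachable by a piecewise rational motion. Together these results determine the reachable shapes exactly when each object carries at most four sticks. We also prove that closed-form motions preserving bond lengths and bond angles cannot deform any ring of a generic molecule.

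## 1 Introduction

A learned simulator should respect the constraints of the system it models. The Graph Mechanics Network (GMN) of Huang et al. (2022) enforces them by construction. An equivariant network predicts an unconstrained update of generalized coordinates. An explicit forward kinematics (FK), made of translations and rotations, then converts it into new positions. The modeled lengths are preserved for every value of the weights, without a penalty or a solver.

The difficulty is to find the FK. Huang et al. supply it for single sticks and for two sticks with a common endpoint. For a larger system they keep a set of disjoint sticks and give up the other constraints. Their learnable replacement for the FK is more widely applicable but is no longer exact. This leaves open whether the missing formulas are hard to derive or do not exist.

Counting degrees of freedom does not decide the matter, and neither does the presence of cycles. Take five rigid objects and join eight of the ten pairs by generic sticks. The system has 16 internal degrees of freedom, and we show that all of them are accessible in closed form. A ninth stick leaves 15 degrees of freedom, and none of them is accessible.

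In this paper we prove three results. All concern generic states in three dimensions, with closed form understood as in §3.1.

**I. An obstruction.** If the constraint graph is within one edge of being 4-edge-connected, closed-form motions cannot change the shape (Theorem 1). The theorem also allows ball and revolute joints. It does not depend on the network that supplies the coefficients or on the number of layers.

**II. An existence theorem.** If a connected graph of sticks is a union of two forests, its shape variety is rationally connected, and closed-form motions reach everything that continuous motions reach (Theorem 2). With at most four sticks per object, the two theorems give a complete classification (Corollary 2).

**III. Molecular rings.** With bond lengths and bond angles fixed, closed-form motions keep every ring rigid, whatever its size (Theorem 3).

## 2 Related Work

GMN combines the equivariant message passing of Satorras et al. (2021) with generalized coordinates, which Lutter et al. (2019) also use. Other methods enforce constraints by iteration, from SHAKE (Ryckaert et al., 1977) to learned projections and solvers (Yang et al., 2020; Rubanova et al., 2022). Torsional diffusion (Jing et al., 2022) uses exact rotations about bonds outside rings, whereas ring deformations are traditionally computed by solving closure equations (Gō & Scheraga, 1970). Theorem 3 gives a reason for this division.

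Our systems are the body–bar frameworks of rigidity theory. Tay (1984) proved that a generic one is rigid exactly when its graph contains six edge-disjoint spanning trees. That theorem decides whether motions exist, but not whether they can be written down. Rational motions of specially designed linkages can be constructed by factorization (Hegedüs et al., 2013). For planar linkages there are universality theorems (Kapovich & Millson, 2002), Calabi–Yau models of polygon spaces (Borcea, 2002), and results on the genus of configuration curves (Schicho et al., 2026). In space, Gallet et al. (2015) study two bodies joined by bars through the points at infinity of their configuration variety; see also Schicho (2020). We know of no earlier criterion for the existence or absence of rational motions in generic spatial body–bar systems with arbitrarily many bodies.

Several ingredients of our proofs are standard. Holomorphic forms obstruct rational curves, and unobstructed rational curves deform (Kollár, 1996). Our norm on forms is an elementary version of the Kähler seminorm of Temkin (2016). The quantity $H_e$ in Appendix A is the height associated with the compactification of $SE(3)$ used by Gallet et al. (2015). Giving all bars of a spanning tree the same position is an idea from proofs of Tay's theorem (Whiteley, 1988). The new steps are a bound on the volume form in terms of graph cuts, and a degeneration to a toric variety.

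## 3 Closed-Form Kinematics

A system consists of $m\ge 2$ rigid objects, indexed by the vertices of a connected loopless multigraph $G=(V,E)$. Object $i$ has a pose $g_i=(R_i,\tau_i)\in SE(3)$, acting by $g_ip=R_ip+\tau_i$. An edge $e=(i,j)$ has attachment points $p_e$ and $p_e'$, fixed in the frames of $i$ and $j$. Write $Q(x)=x^\top x$. Each edge imposes one of two constraints:

$$Q(g_ip_e-g_jp_e')=\ell_e\quad\text{(stick)},\qquad\qquad g_ip_e=g_jp_e'\quad\text{(ball joint)}.\tag{1}$$

Two ball joints between the same objects form a revolute joint. The *shape* is the tuple of relative poses $(g_1^{-1}g_i)_{i\ge2}$. The *shape variety* $\mathcal M$ is the set of complex shapes satisfying Eq. 1, for given attachments and lengths.

A *state* consists of the shape, the points $p_e,p_e'$ of each stick, and the point $p_e'$ of each ball joint. The remaining data are read off from Eq. 1. With $n_s$ sticks and $n_b$ ball joints, the states form the variety

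$$\mathcal X=SE(3)^{m-1}\times\mathbb A^{6n_s+3n_b}.$$

A state is *generic* if it lies on no proper subvariety of $\mathcal X$ defined over $\mathbb Q$. This does not depend on which object is the reference. It holds almost surely under any absolutely continuous distribution on real states.

### 3.1 Closed-Form Layers

A *formula* is a finite expression in $t$ and complex constants using $+,-,\times,\div$ and $\exp$. Thus $\sin$, $\cos$, $\tanh$, the sigmoid and SiLU are available. A continuous path on $[0,1]$ is *closed-form* if there is a finite subdivision such that, on each open subinterval, every coordinate is given by a formula defined throughout that subinterval. This allows ReLU and other case distinctions with finitely many switches.

A *closed-form motion* is a closed-form path of real poses that satisfies Eq. 1 at all times. A *closed-form layer* sends each input state to the endpoint of a closed-form motion starting there. The formula and its constants may depend on the input in any way.

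The GMN update has this form. It is the value at $t=1$ of

$$x_i(t)=q+t\dot q+\mathrm{rot}(t\dot\theta)(x_i-q),$$

where the network supplies $\dot q$ and $\dot\theta$. More generally, the definition covers every constraint-preserving map $\mathrm{FK}(x,c)$ such that $\mathrm{FK}(x,0)=x$ and $t\mapsto\mathrm{FK}(x,tc)$ is closed-form. It does not cover equation solvers, discrete jumps, or roots and logarithms of quantities depending on $t$.

### 3.2 Locked Systems

Give an edge the weight $w_e=1$ if it is a stick and $w_e=4/3$ if it is a ball joint. We call $G$ *locked* if there are vertices $u,v$, possibly equal, with two properties:

- every cut separating $u$ from $v$ has weight at least $3$;
- every other cut has weight at least $4$.

For sticks alone, this says that adding at most one edge makes $G$ 4-edge-connected. A cycle of revolute joints is also locked, and so is every 3-edge-connected graph of ball joints.

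**Theorem 1.** *If $G$ is locked, every closed-form motion starting at a generic state has constant shape.*

The proof is in Appendix A. A closed-form deformation would produce a rational curve of shapes. We show that the natural volume form of $\mathcal X$ is small at every pole of such a curve, which forces a nonzero holomorphic differential on $\mathbb P^1$. The main difficulty is that different objects can go to infinity at different rates and in different directions.

**Corollary 1.** *If $G$ is locked and the input state is generic, the output of any finite stack of closed-form layers is a rigid image of the input. In particular, its prediction error is at least that of the best rigid fit of the input to the target.*

### 3.3 Unions of Two Forests

An irreducible complex variety is *rationally connected* if two general points lie on a rational curve.

**Theorem 2.** *Suppose that all edges are sticks, $E$ is a union of two forests, and the attachments and lengths come from a generic real state. Then $\mathcal M$ is smooth, irreducible and rationally connected, of dimension $6(m-1)-|E|$. Any two shapes in the same connected component of $\mathcal M(\mathbb R)$ are joined by a motion that is piecewise rational in $t$.*

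The proof is in Appendix B. The theorem applies even when every object carries at least three sticks. Since it concerns shapes, the motions can be transported equivariantly to any reference pose. It is an existence theorem: it does not express the coefficients of a motion by formulas in the endpoints.

## 4 Applications

### 4.1 At Most Four Sticks per Object

Let $e(S)$ be the number of edges inside $S\subseteq V$. By Nash-Williams (1964), $E$ is a union of two forests exactly when $e(S)\le2|S|-2$ for every nonempty $S$. As long as this fails, choose an inclusion-minimal violating set, merge it into one rigid object in its current shape, and delete its internal edges. Call the resulting graph $G^*=(V^*,E^*)$.

**Corollary 2.** *Suppose that all edges are sticks, $G$ has maximum degree at most four, and the initial state is generic. The shapes reachable by closed-form motions are exactly those reachable by continuous motions of $G^*$. They form a manifold of dimension $6(|V^*|-1)-|E^*|$. In particular, closed-form motions reach every continuously reachable shape of $G$ if and only if $E$ is a union of two forests.*

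Table 1 gives examples. The 3-regular graphs show that 3-edge-connectivity is not enough for Theorem 1. The subgraphs of $K_5$ show that Theorem 2 cannot allow even one additional stick.

**Table 1.** Internal degrees of freedom at a generic state. The totals follow from Tay's count.

| Graph of sticks | Sticks | Total | Closed-form |
|---|---|---|---|
| Two objects | 2 | 4 | 4 |
| Two objects | 3 | 3 | 0 |
| $K_5$ minus two edges | 8 | 16 | 16 |
| $K_5$ minus one edge | 9 | 15 | 0 |
| Connected, 3-regular, $m\ge4$ | $3m/2$ | $9m/2-6$ | $9m/2-6$ |
| 4-edge-connected, 4-regular | $2m$ | $4m-6$ | 0 |

For arbitrary degrees, a graph with more than $3(m-1)$ sticks has a 4-edge-connected subgraph on at least two vertices. Otherwise, repeated splitting along cuts of size at most three would remove every edge in $m-1$ steps. Closed-form motions therefore freeze part of any such generic system, at about half the number of sticks needed for rigidity.

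### 4.2 Molecules

The rotation axes of a molecule meet at its atoms, so they are not generic joints. A separate and shorter argument, given in Appendix C, handles this case.

**Theorem 3.** *Consider a molecule whose atomic coordinates are algebraically independent over $\mathbb Q$. Every closed-form path of atomic positions that starts there and preserves all bond lengths and bond angles also preserves the distance between any two atoms on a common cycle.*

An isolated generic ring of $n\ge7$ atoms has at least $n-6$ internal degrees of freedom, all of which are excluded. In contrast, rotation about a bond lying on no cycle is a closed-form motion.

## 5 Conclusion

For generic systems of rigid objects and sticks, closed-form motions reach every continuously reachable shape when the graph is a union of two forests. They reach no new shape when the graph is within one edge of being 4-edge-connected. On the latter systems, a model that changes the shape exactly must use operations outside §3.1, such as root extraction or equation solving.

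Our classification is complete for maximum degree four. For higher degrees, some graphs are covered by neither theorem. We also leave open general frameworks of point particles with length constraints only, and whether the varieties in Theorem 2 admit a rational parametrization.

## A The Proof of Theorem 1

We need six lemmas. In the first three, $k_0\subset\mathbb C$ is any countable field and $\mathcal X$ is any smooth, geometrically irreducible affine variety over $k_0$. A point is generic if it lies on no proper subvariety defined over $k_0$. A rational curve is a point $\gamma\in\mathcal X(\mathbb C(t))$. Its *poles* are the points of $\mathbb P^1$ where one of its coordinates has a pole.

**Lemma 1.** *Let $x(t)$ be a nonconstant closed-form path in $\mathcal X$ with $x(0)$ generic. There is a nonconstant rational curve $\gamma$ with $\gamma(0)$ generic such that every regular function constant along $x$ is constant along $\gamma$.*

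*Proof.* Restrict to the first nonconstant piece, which starts at $x(0)$. We use the theorem of Ax (1971): if $f_1,\dots,f_n$, with $n\ge1$, are analytic on an interval and $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(f_1,\dots,f_n,\exp f_1,\dots,\exp f_n)$ has transcendence degree at least $n+1$ over $\mathbb C$.

Process the exponentials in the formulas from the inside out. We maintain a field $L=\mathbb C(t,\exp f_1,\dots,\exp f_n)$ in which the $f_i$ belong to $L$ and are independent modulo constants. Suppose the next exponent is $f\in L$. If it is independent of the $f_i$ modulo constants, append it. Otherwise $f=c+\sum_i n_if_i/N$ for a constant $c$ and integers $n_i,N$, and we replace each $f_i$ by $f_i/N$. In both cases the new field contains $L$ and $\exp f$. By Ax's theorem, the $n+1$ generators of the final field are algebraically independent.

Hence there is a dominant rational map $\Phi$ from $\mathbb C^{n+1}$ to the Zariski closure $Z$ of the piece. The variety $Z$ has positive dimension, and it contains $x(0)$ by continuity. It is therefore contained in none of the countably many proper $k_0$-subvarieties of $\mathcal X$. Choose $y$ with $\Phi(y)$ generic and $y'$ with $\Phi(y')\ne\Phi(y)$. Then $\gamma(t)=\Phi(y+t(y'-y))$ has the required properties. ∎

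**A norm on forms.** Fix such a curve $\gamma$. Let $k\subset\mathbb C$ be the algebraic closure of the field generated over $k_0$ by its coefficients, and let $s_1,\dots,s_n$ be a transcendence basis of $k/k_0$. At $a\in\mathbb P^1(k)$ put $\pi=t-a$, or $\pi=1/t$ if $a=\infty$. Embed $k(t)$ in the algebraically closed field

$$K=\bigcup_{N\ge1} k((\pi^{1/N})).$$

Its absolute value satisfies $|\pi|=\exp(-1)$ and is $1$ on $k^*$. Let $O=\{f:|f|\le1\}$. Vectors and matrices over $K$ carry the maximum norm $\|\cdot\|$.

Let $\mathcal D$ be the free $O$-module of derivations generated by $\pi\partial_\pi$ and the $\partial/\partial s_j$, the latter acting on coefficients. Then $|Df|\le|f|$ for all $D\in\mathcal D$. For a subfield $F\subset K$, let $\mathcal D_F$ be the submodule annihilating $F$. It is a direct summand, and it also annihilates the algebraic closure $\bar F$. For an $r$-form $\beta$, set

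$$\|\beta\|_F=\max\{|\beta(D_1,\dots,D_r)|:D_1,\dots,D_r\in\mathcal D_F\},\qquad\|\beta\|=\|\beta\|_{k_0}.$$

Thus $\|\beta\|$ is the largest absolute value of a coefficient in the basis formed from $d\pi/\pi,ds_1,\dots,ds_n$. We have $\|df\|_F\le|f|$ and $\|\alpha\wedge\beta\|_F\le\|\alpha\|_F\|\beta\|_F$.

**Lemma 2.** *Let $\omega$ be a nonzero regular form of top degree on $\mathcal X$, defined over $k_0$. Then $\|\gamma^*\omega\|\ge1$ at some pole of $\gamma$.*

*Proof.* Since $\gamma(0)$ is generic, $\gamma$ embeds $k_0(\mathcal X)$ in $k(t)$. For a transcendence basis $x_1,\dots,x_N$ of $k_0(\mathcal X)$, we therefore have $\gamma^*\omega=f\,dx_1\wedge\dots\wedge dx_N\ne0$. Some $x_i$ depends on $t$, because $\gamma$ is nonconstant. So the contraction of $\gamma^*\omega$ with $\partial_t$ is nonzero. In other words, some term $\alpha(t)\,dt\wedge ds_J$ of $\gamma^*\omega$ has $\alpha\neq0$.

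At any point of $\mathbb P^1(k)$, the coefficient of $d\pi\wedge ds_J$ is $\alpha\,\partial t/\partial\pi\in k((\pi))$. If the point is not a pole of $\gamma$, this coefficient lies in $k[[\pi]]$ because $\omega$ is regular. If $\|\gamma^*\omega\|<1$ there, then $|\pi\alpha\,\partial t/\partial\pi|<1$, and the coefficient again lies in $k[[\pi]]$. Were the lemma false, $\alpha\,dt$ would be a nonzero regular differential on $\mathbb P^1$, which is impossible. ∎

**Lemma 3.** *(a) If $\alpha=f_0\,df_1\wedge\dots\wedge df_r$ and $F'=F(f_1,\dots,f_r)$, then $\|\alpha\wedge\beta\|_F\le\|\alpha\|_F\|\beta\|_{F'}$.*

*(b) Let $f$ be a polynomial over $F$ of degree at most one in each of $r$ variables, and let $H$ be the largest absolute value of its coefficients. For $x\in O^r$,*

$$H\,\|dx_1\wedge\dots\wedge dx_r\|_F\le|f(x)|.$$

*Proof.* (a) If the $df_i$ are dependent on $\mathcal D_F$, the left side is zero. Otherwise, extend a basis of $\mathcal D_{F'}$ by $r$ elements to a basis of $\mathcal D_F$. When $\alpha\wedge\beta$ is evaluated on basis elements, a term survives only if $\alpha$ receives those $r$ elements.

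(b) We use induction on $r$. If only the constant coefficient has absolute value $H$, then $|f(x)|=H$ and the claim follows. This includes $r=0$. Otherwise we may assume that $f_1=\partial f/\partial x_1$ also has largest coefficient $H$. Let $\nu$ be the norm in the statement and $\nu'=\|dx_2\wedge\dots\wedge dx_r\|_F$, so that $\nu\le\nu'$. The identity

$$d(f(x))\wedge dx_2\wedge\dots\wedge dx_r=f_1(x)\,dx_1\wedge\dots\wedge dx_r$$

holds on $\mathcal D_F$ and gives $|f_1(x)|\nu\le|f(x)|\nu'$. By induction $H\nu'\le|f_1(x)|$. If $\nu'>0$, these inequalities give $H\nu\le|f(x)|$. If $\nu'=0$, then $\nu=0$. ∎

**Rotations.** Now let $k_0=\mathbb Q$ and let $\mathcal X$ be the state variety of a locked graph. Take $u=1$ and $g_1=\mathrm{id}$. Let $\gamma$ be a curve as above along which all attachments and lengths are constant, so that they lie in $k$. Fix a pole and regard the poses as elements of $SE_3(K)$.

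Identify a vector $x$ with the traceless matrix

$$\begin{pmatrix}x_0&x_+\\x_-&-x_0\end{pmatrix},\qquad x_\pm=x_1\pm\sqrt{-1}\,x_2,\quad x_0=x_3.\tag{2}$$

This preserves the maximum norm, and $Q(x)=x_0^2+x_+x_-$. Each $R_i$ is conjugation by some $P_i\in SL_2(K)$ whose entries are algebraic over those of $R_i$.

By elimination, each $P\in SL_2(\bar F)$ has a Cartan decomposition $P=\kappa\,\mathrm{diag}(y,y^{-1})\,\kappa'$, with $\kappa,\kappa'\in SL_2(O\cap\bar F)$ and $|y|=\|P\|$. The diagonal factor multiplies $(x_+,x_0,x_-)$ by $(y^2,1,y^{-2})$. Hence

$$\delta_{ij}:=\log\|R_i^{-1}R_j\|=2\log\|P_i^{-1}P_j\|.$$

These numbers are the distances between points $z_1,\dots,z_m$ of a metric tree. Indeed, take the classes of the lattices spanned by the columns of the $P_i$, in the Bruhat–Tits tree of a field $k((\pi^{1/N}))$ containing all entries, with edge length $1/N$ (Serre, 1980, Ch. II, §1.1). For $e=(i,j)$ write $\delta_e=\delta_{ij}$.

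Let $\mu(R)$ be the wedge of the three independent entries of $R^{-1}dR$.

**Lemma 4.** $\displaystyle\log\|\mu(R_2)\wedge\dots\wedge\mu(R_m)\|\le\tfrac14\sum_ew_e\delta_e+\tfrac14\delta_{uv}.$

*Proof.* On $SL_2$, up to nonzero constants, $\mu$ equals $dP_{11}\wedge dP_{12}\wedge dP_{21}/P_{11}$ where $P_{11}\neq0$, and $dP_{11}\wedge dP_{12}\wedge dP_{22}/P_{12}$ where $P_{12}\ne0$. Its norm is thus at most the product of the norms of the two rows of $P$.

Let $F$ be generated by the entries of $R_1,\dots,R_{i-1}$, and take $a,b<i$. Write $P_b^{-1}P_a=\kappa\,\mathrm{diag}(y,y^{-1})\,\kappa'$ over $\bar F$, and put $P=\kappa'P_a^{-1}P_i$. Then

$$\log\|P\|=\delta_{ai}/2,\qquad\log\|\mathrm{diag}(y,y^{-1})P\|=\delta_{bi}/2,\qquad\log|y|=\delta_{ab}/2.$$

Bound the second row of $P$ by the first identity, and the first row by the other two. Since $\mu$ is left-invariant,

$$\log\|\mu(R_i)\|_F\le\tfrac12(\delta_{ai}+\delta_{bi}-\delta_{ab}).$$

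The minimum of the right side over $a,b<i$ is the distance from $z_i$ to the subtree spanned by $z_1,\dots,z_{i-1}$. By Lemma 3(a), the left side of the lemma is therefore at most the total length of the subtree spanned by all the $z_i$.

Each edge of this subtree defines a cut of $G$. Its length is counted in $\sum_ew_e\delta_e+\delta_{uv}$ with coefficient equal to the weight of that cut, plus one if the cut separates $u$ from $v$. This coefficient is at least four. ∎

**Translations and attachments.** A *lattice* in $K^n$ is a module $\Lambda=BO^n$ with $B$ invertible. Its volume is $\operatorname{vol}\Lambda=|\det B|$. Put $\Lambda_i=R_iO^3$, which has volume one. Let $F_1$ be generated by the entries of all rotations, and $F_2$ by those of all poses. For $e=(i,j)$, write $g_i^{-1}g_j=(R,\tau)$ and define

$$H_e=\max\{\|R\|,\ \|\tau\|,\ \|R^{-1}\tau\|,\ |Q(\tau)|\}\ge1.$$

Let $\eta_e=d^3p_e\wedge d^3p_e'$ for a stick, and $\eta_e=d^3p_e'$ for a ball joint.

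**Lemma 5.** *For each edge $e=(i,j)$ we have $\|\eta_e\|_{F_2}\le1/H_e$. Moreover, there is a lattice $\Lambda_e\supseteq\Lambda_i+\Lambda_j$ that contains $D(\tau_j-\tau_i)$ for all $D\in\mathcal D_{F_1}$ and satisfies*

$$w_e\left(\tfrac12\log\operatorname{vol}\Lambda_e+\tfrac14\delta_e\right)\le\log H_e\le\log\operatorname{vol}\Lambda_e.$$

*Proof.* Write $H=H_e$ and $Y=\exp(\delta_e/2)$, so that $Y^2\le H$. Split the diagonal factor in the Cartan decomposition of $P_i^{-1}P_j$ into two equal factors. This gives $C\in SO_3(\bar F_1)$ such that $C^{-1}\Lambda_i$ and $C^{-1}\Lambda_j$ are the boxes with radii $(Y^{-1},1,Y)$ and $(Y,1,Y^{-1})$ in the coordinates $(x_+,x_0,x_-)$.

*Sticks.* Eq. 1 reads

$$Q(\tau)+2(R^{-1}\tau)^\top p_e'-2\tau^\top p_e-2p_e^\top Rp_e'=\ell_e-Q(p_e)-Q(p_e').$$

The right side lies in $k$. The left side has degree at most one in each attachment coordinate, and its largest coefficient has absolute value $H$. Lemma 3(b) gives the bound on $\eta_e$.

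Let $x=C^{-1}(\tau_j-\tau_i)$. The bounds on $\tau$ and $R^{-1}\tau$ give $|x_\pm|\le H/Y$. Since $|Q(x)|\le H\le H^2/Y^2$, we also have $|x_0|\le H/Y$. So $\rho=\max\{\|x\|,\sqrt H\}$ satisfies $Y\le \rho\le H/Y$. Define

$$\Lambda_e=C\,\{z\in K^3:\|z\|\le \rho,\ |x^\top z|\le H\}.$$

The set in braces contains both boxes, because their elements have norm at most $Y$. It contains $Dx$, because $\|Dx\|\le\|x\|$ and $2x^\top Dx=DQ(x)$. After a change of coordinates in $GL_3(O)$, it is a box with radii $(H/\rho,\rho,\rho)$. Hence $H\le\operatorname{vol}\Lambda_e=H\rho\le H^2/Y$, as required.

*Ball joints.* Here $\tau=p_e-Rp_e'$ with $p_e,p_e'\in O^3$, so $H=\|R\|=Y^2$. To bound $\eta_e$, apply Lemma 3(b) to a coordinate of $Rp_e'+\tau=p_e$ involving a largest entry of $R$. Take $\Lambda_e=\Lambda_i+\Lambda_j$, which has volume $Y^2$. It contains $D(\tau_j-\tau_i)=R_iDp_e-R_jDp_e'$. Both inequalities are equalities, since $\frac43(\frac12+\frac14)=1$. ∎

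**Lemma 6.** *Let $G$ be locked. Let $a_i$ and $r_e$ be real numbers with $r_e\ge\max(a_i,a_j)$ for each $e=(i,j)$. Let $T$ be a minimum spanning tree for the costs $r_e$, and put $M=\max_{e\in T}r_e$. Then $M\ge\max_ia_i$, and*

$$\sum_{e\in T}r_e\le\sum_ia_i+\tfrac14\sum_{e=(i,j)}w_e(2r_e-a_i-a_j)-\tfrac14(a_u+a_v)-\tfrac12M.$$

*Proof.* Every vertex meets an edge of $T$, which gives the first claim. For $h<M$, let $c(h)$ count the components of the graph whose vertices satisfy $a_i\le h$ and whose edges satisfy $r_e\le h$. The edges of $T$ of cost at most $h$ form a spanning forest of that graph. Therefore

$$\int_{-\infty}^Mc(h)\,dh=\sum_i(M-a_i)-\sum_{e\in T}(M-r_e)=M-\sum_ia_i+\sum_{e\in T}r_e.$$

For $h<M$, each component is a proper subset of $V$. An edge of $G$ leaving it at vertex $i$ satisfies $a_i\le h<r_e$. The cut condition thus gives

$$4c(h)\le\sum_e\sum_{i\in e}w_e\mathbf 1[a_i\le h<r_e]+\mathbf 1[a_u\le h]+\mathbf 1[a_v\le h].$$

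Integrating over $h<M$ proves the lemma. ∎

**Proof of Theorem 1.** Suppose that a closed-form motion changes the shape. Relative poses are polynomials in the poses, so the path of states is closed-form. Lemma 1 gives a nonconstant rational curve with constant attachments and lengths. Consider the volume form

$$\omega=\bigwedge_{i\ge2}\mu(R_i)\wedge\bigwedge_{i\ge2}d^3\tau_i\wedge\bigwedge_e\eta_e.$$

We show that its pullback has norm less than one at every pole, contradicting Lemma 2.

Fix a pole. Define

$$\mathcal L=\{(y_2,\dots,y_m)\in(K^3)^{m-1}:y_j-y_i\in\Lambda_e\text{ for all }e=(i,j)\},\qquad y_1=0.$$

This is a lattice because $G$ is connected. By Lemma 5 it contains $(D\tau_i)_i$ for all $D\in\mathcal D_{F_1}$. Hence $\|\bigwedge_i d^3\tau_i\|_{F_1}\le\operatorname{vol}\mathcal L$.

Choose linear coordinates $\lambda_1,\lambda_2,\lambda_3$ on $K^3$ with rational coefficients. For a lattice $\Lambda\subset K^3$ and $c=1,2,3$, put

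$$r^c(\Lambda)=\log\max\{|\lambda_c(y)|:y\in\Lambda,\ \lambda_{c'}(y)=0\text{ for }c'<c\}.$$

These numbers are monotone in $\Lambda$, and a triangular basis shows that their sum is $\log\operatorname{vol}\Lambda$. We choose $\lambda_1$ so that $r^1(\Lambda)=\log\max_{y\in\Lambda}\|y\|$ for all the lattices $\Lambda_i$ and $\Lambda_e$. This only requires $\lambda_1$ to be nonzero on finitely many nonzero vectors of $k^3$, namely the leading coefficients of longest vectors.

Filter $\mathcal L$ in the same way. Its $c$-th graded piece consists of the tuples $(\lambda_c(y_i))_i$ for those $y\in\mathcal L$ whose earlier coordinates all vanish. The volume of $\mathcal L$ is the product of the volumes of the three pieces. In the $c$-th piece, the difference across an edge $e$ has absolute value at most $\exp r^c(\Lambda_e)$. Differences along a spanning tree are unimodular coordinates. Consequently

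$$\log\operatorname{vol}\mathcal L\le\sum_{c=1}^3\sum_{e\in T_c}r^c(\Lambda_e)$$

for any spanning trees $T_1,T_2,T_3$.

Apply Lemma 6 with $a_i=r^c(\Lambda_i)$ and $r_e=r^c(\Lambda_e)$, obtaining trees $T_c$ and maxima $M_c$. The vertex terms cancel when we sum over $c$, since $\operatorname{vol}\Lambda_i=1$. Since $\Lambda_u=O^3$, all $M_c$ are nonnegative. Moreover $M_1\ge r^1(\Lambda_v)=\delta_{uv}$. We obtain

$$\log\operatorname{vol}\mathcal L\le\tfrac12\sum_ew_e\log\operatorname{vol}\Lambda_e-\tfrac12M_1.$$

Combining this with Lemmas 3(a), 4 and 5 gives

$$\log\|\gamma^*\omega\|\le\sum_e\Big[w_e\big(\tfrac14\delta_e+\tfrac12\log\operatorname{vol}\Lambda_e\big)-\log H_e\Big]+\tfrac14\delta_{uv}-\tfrac12M_1\le-\tfrac14M_1.$$

Suppose that $M_1=0$. Then $\Lambda_e\subseteq O^3$ for every $e\in T_1$, so $H_e\le\operatorname{vol}\Lambda_e\le1$. All relative poses along $T_1$, and hence all poses, would have entries in $O$. This is impossible at a pole. So $M_1>0$ and $\|\gamma^*\omega\|<1$. ∎

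**Proof of Corollary 1.** The motions of successive layers concatenate to a closed-form motion. By Theorem 1 its shape is constant. ∎

## B The Proof of Theorem 2

We use two published results.

- If a dominant morphism of complex varieties has a rationally connected base and a rationally connected general fiber, then its source is rationally connected (Graber et al., 2003, Corollary 1.3). Very general fibers suffice, because rational connectedness is invariant in smooth projective families (Kollár, 1996, IV.3).
- Let $X$ be smooth and proper over $\mathbb R$, with $X_{\mathbb C}$ rationally connected. Any two points in one connected component of $X(\mathbb R)$ are joined by a finite chain of real morphisms $\mathbb P^1\to X$, linked at images of real points (Kollár, 1999, Corollary 1.7).

Put $r=m-1$ and $g_1=\mathrm{id}$, and view vectors as matrices by Eq. 2. The equation $Q(x)=\lambda^2$ says that $\lambda$ is an eigenvalue of $x$. Once an eigenvector is prescribed, it becomes linear in $x$. For parameters $\theta=(p_e,p_e',\lambda_e,\zeta_e)_e$ with $\zeta_e\in\mathbb C^2$, define

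$$\mathcal F_\theta=\{g:(g_ip_e-g_jp_e'-\lambda_eI)\zeta_e=0\text{ for all }e=(i,j)\}.$$

**Lemma 7.** *If $E$ is a union of two forests and the coordinates of $\theta$ are algebraically independent over $\mathbb Q$, then $\mathcal F_\theta$ is nonempty, irreducible and rationally connected.*

*Proof.* Any two such parameters are conjugate under an automorphism of $\mathbb C$, so it suffices to treat one of them. We find one near a special parameter $\theta_0$.

**Homogeneous equations.** Use coordinates $y=(s,(P_i,\xi_i)_{i\ge2})\in\mathbb C^{7r+1}$, where $P_i$ is a $2\times2$ matrix and $\xi_i$ is a traceless one. Set $X_i(p)=P_i\,p\operatorname{adj}(P_i)+\xi_i$ for $i\ge2$, and $X_1(p)=sp$. Let $\Psi_\theta(y)$ be the list of expressions

$$\det P_i-s\quad(i\ge2),\qquad\big(X_i(p_e)-X_j(p_e')-\lambda_esI\big)\zeta_e\quad(e\in E).$$

They are homogeneous of degree two if $P_i$ has weight one and $s,\xi_i$ have weight two. Let $\mathcal C_\theta$ be their zero set, a weighted cone. Its open part $s\ne0$ maps onto $\mathcal F_\theta$ by $g_i=X_i/s$.

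**The special parameter.** Add auxiliary edges so that the edges split into two spanning trees $T_1,T_2$. Orient the edges at vertex $1$ as $(1,j)$, and define $\theta_0$ as follows.

- On $T_1$, take $p_e=p_e'=0$, $\zeta_e=(1,0)^\top$ and $\lambda_e=0$.
- On $T_2$, take $p_e=p_e'=\sigma:=\mathrm{diag}(1,-1)$ and $\zeta_e=(0,1)^\top$. Take $\lambda_e=-1$ if $e$ meets vertex $1$, and $\lambda_e=0$ otherwise.

The edge expressions are now differences along $T_1$ of the first columns of the $\xi_i$, and differences along $T_2$ of the second columns of the $X_i(\sigma)$. In both cases vertex $1$ contributes zero. After a constant invertible linear change of the list, each $i\ge2$ therefore contributes the five expressions

$$\xi_0,\quad\xi_-,\quad\xi_+-2P_{11}P_{12},\quad 2P_{11}P_{22}-s,\quad-2P_{12}P_{21}-s,$$

where we omit the index $i$. The first three determine $\xi_i$. Rename the $2r$ pairs $(2P_{11},P_{22})$ and $(-2P_{12},P_{21})$ as $(A_\nu,B_\nu)$. What remains is the toric cone

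$$A_\nu B_\nu=s,\qquad\nu=1,\dots,2r.\tag{3}$$

**Irreducibility.** The cone in Eq. 3 has the expected dimension $2r+1$. Its Jacobian loses rank exactly where at least two pairs vanish, a locus of dimension $2r-2$.

Now discard the $N$ scalar equations of the auxiliary edges. By Krull's theorem at the vertex, each of these two dimensions grows by at most $N$. So $\mathcal C_{\theta_0}$ is a complete intersection whose singular locus has codimension at least three. By upper semicontinuity of dimension at the vertex, the same holds for all $\theta$ near $\theta_0$. Serre's criterion shows that $\mathcal C_\theta$ is normal. Being a cone, it is connected, and hence irreducible.

**A curve on the special cone.** Put $n=2r+1$. Choose $2n$ distinct numbers $t_l^\pm\notin\{0,1\}$, for $0\le l\le2r$, and set

$$s(t)=\prod_l(t-t_l^+)(t-t_l^-),\qquad A_\nu(t)=(t-t_\nu^-)\prod_{l\ne\nu}(t-t_l^+),\qquad B_\nu=s/A_\nu.$$

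This defines a polynomial curve $y(t)$ on the cone of Eq. 3, and hence on $\mathcal C_{\theta_0}$. The points $y(0)$ and $y(1)$ have $s\ne0$, so $\Psi_{\theta_0}$ is a submersion at both.

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$. Consider variations $\dot y$ whose $P$-entries lie in $\mathcal P_{n-2}$ and whose other entries lie in $\mathcal P_{2n-2}$. We claim that

$$\dot y\longmapsto d\Psi_{\theta_0}(y(t))\,\dot y(t)\tag{4}$$

maps onto all lists with entries in $\mathcal P_{2n-2}$.

It suffices to prove this with the auxiliary equations included. The variations $\dot\xi_i$ take care of the expressions that determine $\xi_i$. It remains to solve

$$A_\nu\dot B_\nu+B_\nu\dot A_\nu-\dot s=h_\nu\qquad(\nu=1,\dots,2r)$$

for arbitrary $h_\nu\in\mathcal P_{2n-2}$. Since $A_\nu$ and $B_\nu$ are coprime of degree $n$, the space $A_\nu\mathcal P_{n-2}+B_\nu\mathcal P_{n-2}$ has dimension $2n-2$. It is thus a hyperplane in $\mathcal P_{2n-2}$. By the residue theorem, it is annihilated by

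$$\phi_\nu(f)=\sum_{A_\nu(a)=0}\operatorname{Res}_{t=a}\frac fs .$$

The polynomials

$$f_\nu=\frac{s}{t-t_\nu^-}-\frac{s}{t-t_0^-}\in\mathcal P_{2n-2}$$

satisfy $\phi_\nu(f_\nu)=1$ and $\phi_{\nu'}(f_\nu)=0$ for $\nu'\ne\nu$. So the hyperplane is exactly $\ker\phi_\nu$. Taking $\dot s=-\sum_\nu\phi_\nu(h_\nu)f_\nu$ puts every $h_\nu+\dot s$ in its hyperplane, which proves the claim.

**Deformation.** Let $\theta$ be near $\theta_0$, and let $y^0,y^1\in\mathcal C_\theta$ be near $y(0),y(1)$. Such points exist by the submersion property. Consider the curve

$$y(t)+(1-t)\big(y^0-y(0)\big)+t\big(y^1-y(1)\big)+t(t-1)\dot y(t).$$

Its image under $\Psi_\theta$ has degree at most $2n$. Divide this image by $t(t-1)$. The remainder is zero, because the curve passes through $y^0$ and $y^1$. The quotient depends polynomially on $(\theta,y^0,y^1,\dot y)$, and its derivative in $\dot y$ at the special curve is Eq. 4. By the implicit function theorem, some $\dot y$ makes the quotient zero.

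Choose such a $\theta$ with algebraically independent coordinates. The pairs of points of $\mathcal C_\theta$ joined by these curves of bounded degree form a constructible set, and we have shown that it contains a nonempty Euclidean open set. Since $\mathcal C_\theta$ is irreducible, it contains a Zariski dense open set. Projecting to $\mathcal F_\theta$ proves the lemma. ∎

**Proof of Theorem 2.** Let $\widetilde{\mathcal X}$ consist of complex states together with numbers $\lambda_e\ne0$ such that $\lambda_e^2=Q(x_e)$, where $x_e=g_ip_e-g_jp_e'$. Using $x_e$ in place of $p_e'$ as a coordinate shows that $\widetilde{\mathcal X}$ is smooth and irreducible. Each $x_e$ has a unique $\lambda_e$-eigenline $[\zeta_e]\in\mathbb P^1$. This defines a morphism

$$\psi:(g,p,p',\lambda)\longmapsto(p,p',\lambda,[\zeta]).$$

Its fibers are the varieties $\mathcal F_\theta$, so it is dominant by Lemma 7.

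In particular, the attachments and lengths of a generic state are algebraically independent. After choosing square roots $\lambda_e$ of the $\ell_e$, the variety $\mathcal M$ is the fiber of $\widetilde{\mathcal X}$ over a generic value of $(p,p',\lambda)$. It is therefore smooth of pure dimension $6r-|E|$.

The critical locus of $\psi$ is a proper closed subset defined over $\bar{\mathbb Q}$, so it meets this generic fiber in smaller dimension. Hence every component of $\mathcal M$ dominates $(\mathbb P^1)^E$. By Lemma 7, the very general fiber of $\mathcal M\to(\mathbb P^1)^E$ is irreducible and rationally connected. The components of $\mathcal M$ are disjoint, so there is only one. It is rationally connected by the theorem of Graber, Harris and Starr.

Finally, choose a smooth projective compactification $\overline{\mathcal M}$ over $\mathbb R$. Since $G$ is connected, $\mathcal M(\mathbb R)$ is compact. It is also open in $\overline{\mathcal M}(\mathbb R)$, so it is a union of connected components. Kollár's theorem joins any two points of one component by a chain of real rational curves. The image of $\mathbb P^1(\mathbb R)$ under each link is connected, so it stays in that component. Traversing the chain gives the required motion. ∎

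**Proof of Corollary 2.** Let $S$ be a minimal nonempty set with $e(S)\ge2|S|-1$. Then $|S|\ge2$. Define the deficiency of $i\in S$ as $4-\deg_{G[S]}(i)\ge0$. The total deficiency is $4|S|-2e(S)$, which is $0$ or $2$. In the second case, let $u,v$ be the vertices carrying it, possibly equal. In the first case, take any $u=v$.

For a nonempty proper subset $A\subset S$, minimality gives $e(A)\le2|A|-2$. The cut between $A$ and $S\setminus A$ thus has

$$4|A|-2e(A)-\mathrm{def}(A)\ge4-\mathrm{def}(A)$$

edges, and the same bound holds with $S\setminus A$ in place of $A$. One side has deficiency zero unless the cut separates $u$ from $v$, in which case both have deficiency one. So $G[S]$ is locked.

Restricting a state to $S$, and merging $S$ into one object, are both surjective maps of state varieties defined over $\mathbb Q$. They therefore preserve genericity. By Theorem 1, every closed-form motion keeps $S$ rigid, so the closed-form motions are exactly those of the merged system. The merged object carries at most two sticks, and the argument can be repeated.

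At the end, $G^*$ is a single vertex or a connected union of two forests. Theorem 2 then identifies the reachable set and its dimension.

Near a generic state, the real shape space of $G$ is a manifold of dimension at least $6(m-1)-|E|$. Each merge lowers this count by $6(|S|-1)-e(S)\ge4|S|-6>0$. So if any merge occurs, some continuously reachable shapes cannot be reached in closed form. ∎

## C The Proof of Theorem 3

Let $x_1,\dots,x_n$ be the atoms of a cycle. For $n=3$ there is nothing to prove, so assume $n\ge4$. Up to a rigid motion, the open chain $x_1,\dots,x_n$ is determined by three sets of coordinates:

- its bond lengths $b_1,\dots,b_{n-1}$;
- the angles $\varphi_2,\dots,\varphi_{n-1}\in(0,\pi)$ between consecutive bond directions;
- its torsion angles $\vartheta_2,\dots,\vartheta_{n-2}$.

Put $u_j=\exp(\sqrt{-1}\,\vartheta_j)$, and let $k_0$ be the algebraic closure of the field generated by the $b_i$ and $\cos\varphi_i$. By genericity, the initial point $(u_j)_j$ is generic in the torus $(\mathbb C^*)^{n-3}$ over $k_0$. With lengths and angles fixed, each $u_j^{\pm1}$ is a polynomial in the atomic positions. Hence $(u_j(t))_j$ is a closed-form path. We must show that it is constant.

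**The closing bond.** Let $Y$ and $Z$ denote rotations about the second and third coordinate axes. In a suitable frame, the unit bond directions are $v_1=(0,0,1)^\top$ and

$$v_l=Y(\varphi_2)Z(\vartheta_2)Y(\varphi_3)\cdots Z(\vartheta_{l-1})Y(\varphi_l)\,v_1.$$

The squared length $f=Q(\sum_lb_lv_l)$ of the closing bond is thus a Laurent polynomial over $k_0$ with all exponents in $\{-1,0,1\}$. Only its term $2b_1b_{n-1}v_1^\top v_{n-1}$ involves all the torsions.

Expand this term in an eigenbasis of $Z$. For each choice of signs $\epsilon_j=\pm1$, the coefficient $c_\epsilon$ of $u^\epsilon=\prod_j u_j^{\epsilon_j}$ is a nonzero constant times

$$b_1b_{n-1}\sin\varphi_2\,\sin\varphi_{n-1}\prod_{l=3}^{n-2}(1\pm\cos\varphi_l).$$

So every $c_\epsilon$ is nonzero.

**The volume form.** If the path is nonconstant, Lemma 1 gives a nonconstant rational curve in the torus along which $f$ is constant. Apply Lemma 2 to $\omega=\bigwedge_jdu_j/u_j$. At some pole, the pullback of $\omega$ has norm at least one.

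There are then derivations $D_2,\dots,D_{n-2}\in\mathcal D$ for which the matrix $(D_ju_l/u_l)$, whose entries lie in $O$, has unit determinant. After an $O$-linear change, we may assume that this matrix is the identity. Each $D_j$ then acts on Laurent polynomials over $k_0$ as $u_j\,\partial/\partial u_j$. Consequently

$$c_\epsilon u^\epsilon=\Big(\prod_j\tfrac12D_j(D_j+\epsilon_j)\Big)f.$$

These operators do not increase absolute values, and $f\in k$. Since $|c_\epsilon|=1$, we get $|u^\epsilon|\le1$ for every $\epsilon$. This forces $|u_j|=1$ for all $j$, which is impossible at a pole.

The torsions are therefore constant, and so are all distances between atoms of the cycle. ∎
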